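# HOW MANY SLOPES AND SAMPLES DOES A RANDOM MAX-LINEAR MODEL NEED TO FIND THE STEEPEST DESCENT DIRECTION?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Liuzzi, Lucidi, Rinaldi, and Vicente model a nonsmooth black-box function on $\mathbb R^n$ by a bundle in which random unit vectors replace subgradients. Their convergence proof uses a penalty that eventually switches off every piece but one. We ask what the minimizer of the model computes when this penalty is removed.

For any $\alpha>2$, we show that $\alpha n$ random slopes suffice in high dimension if the function is sampled in clusters placed along the slopes. For a 1-Lipschitz convex function whose subgradients form a set of small Gaussian width, the rescaled minimizer then approximates a proximal step. For a 1-Lipschitz maximum of $r$ linear functions and $n\ge C\epsilon^{-6}\log r$, a single batch of $n\,r^{O(1/\epsilon^4)}$ values gives the least-norm subgradient at the origin with mean-square error $\epsilon^2$. The constant 2 cannot be lowered. When $n\ge r$ and $r$ is large, no single-batch method can improve the order $1/\epsilon^4$ of the exponent. If the sample is chosen independently of the $\alpha n$ slopes, the model needs $e^{c\sqrt n}$ values even for linear functions. Finally, making the slopes dense in the sphere can turn a descent step into an ascent step.

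**KEYWORDS:** Nonsmooth optimization, derivative-free optimization, max-linear models, random slopes, steepest descent.

## 1. Introduction

A bundle method finds a descent direction at a kink by minimizing the maximum of several linearizations. Liuzzi, Lucidi, Rinaldi, and Vicente [17] proposed to do this without subgradients. They draw the slopes at random from the unit sphere and lower each affine piece until it lies below the sampled function values. Each slope is then interpreted as an approximate subgradient at the sample point that determines its height.

Their convergence theory does not test this interpretation. A penalty $\Delta^{1/2}$, where $\Delta$ is the trust-region radius, is applied to all pieces except the newest, and the proof of [17, Theorem 3.3] shows that only the newest piece is eventually active. The model has since been used in distributed optimization [8], while the stochastic analysis in [22] concerns the version with one slope. We know of no result describing the step produced by many random slopes together.

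There is reason to expect little from that step. The construction is a max-plus projection [1], and accurate approximations of this type generally require exponentially many pieces [10]. Moreover, when $n$ is large and the function has few pieces, $O(n)$ random slopes are all nearly orthogonal to every subgradient.

We show that the minimizer of the model can nevertheless be accurate. Take $\alpha n$ slopes, with $\alpha>2$, and put a Gaussian cluster of $J$ sample points along each one. For a 1-Lipschitz convex function whose subgradients lie in a set of Gaussian width $w$, the step determines the aggregate subgradient of a bundle method that knows *all* linearizations, with mean-square error
$$
O\left(\frac{1+w}{\sqrt{\log J}}+\frac{\log J}{n}\right)
$$
(Theorem 3.2). At a Clarke regular point of a possibly nonconvex function, the same bound holds for the least-norm subgradient as $\Delta\to0$. Fitting a piece to its cluster acts as an infimal convolution of the function, and minimizing the maximum of the pieces differentiates that convolution.

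Four further results show what this conclusion depends on.

- With $m$ slopes, the mean squared positive cosine between the step and a prescribed direction is at most $m/(2n)$, whatever the sample (Theorem 2.1).
- For maxima of $r$ linear functions, our bound gives $n\,r^{O(1/\epsilon^4)}$ evaluations. Every method that requests its values in one batch needs $\max\{n/2,r^{1/(200\epsilon^4)}\}$, if $n\ge r$ and $r$ is large in terms of $\epsilon$ (Theorem 4.1).
- With $\alpha n$ slopes and $N$ sample points independent of them, the threshold for recovering the direction of a linear function is $\log N\asymp\sqrt n$ (Theorem 4.2).
- For a function with two pieces sampled on the whole trust region, $\alpha n$ slopes give descent in high dimension, whereas dense slopes give ascent (Proposition 4.2).

The closest derivative-free methods approximate several gradients and take the shortest vector in their convex hull [2, 12, 13], as gradient sampling [4] does with exact gradients. Their convergence theory relies on repeated sampling. We are not aware of an earlier bound, for any method, on the size of one batch that suffices uniformly over max-linear functions. Gaussian smoothing [20] estimates an average of gradients, whose negative can point uphill at a kink. Methods that adapt their queries over many rounds have complexity polynomial in $n$ and $1/\epsilon$ [14, 20], and we do not improve their total evaluation counts. Our subject is what a single model can extract.

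Section 2 treats the number of slopes, and Section 3 analyzes clustered samples. Section 4 contains the lower bounds on the sample and the example with dense slopes. Section 5 lists some remaining questions.

Throughout, $n\ge2$ and the slopes $g_1,\dots,g_m$ are independent and uniform on the unit sphere. The sample set is $x+\Delta Y$, where $Y$ is compact and contains $0$. The displacements and the model are
$$
\beta_i=\max_{y\in Y}\{f(x)-f(x+\Delta y)+\Delta g_i^\top y\},\tag{1}
$$
$$
M(s)=f(x)+\max_{1\le i\le m}\{g_i^\top s-\beta_i\}.\tag{2}
$$
These are (20)–(22) of [17] with the parameter $\delta$ set to zero. That parameter and the quadratic term are restored in Corollary 3.3. A *step* is a minimizer of $M$ over $\|s\|\le\Delta$. When there are several, our bounds apply to the worst one. Replacing $f$ by $(f(x+\Delta\,\cdot)-f(x))/\Delta$ allows us to take $x=0$, $f(0)=0$, and $\Delta=1$ in the proofs.

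Unmarked norms are Euclidean. The letter $\zeta$ denotes a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ depend at most on $\alpha$. We use the standard concentration inequalities for Lipschitz functions on the sphere and in Gaussian space [16], including $\mathbb E e^{t u^\top g_i}\le e^{t^2/(2n)}$ for unit $u$.

## 2. The number of random slopes

**2.1. Fewer than $2n$ slopes.** The negative of a step lies in the cone generated by the slopes. This restricts its direction however the displacements are chosen. We estimate the size of the cone by the sign symmetry used in [6, 24].

**Theorem 2.1.** *Let $u$ be a fixed unit vector, and let the displacements in (2) depend on the slopes in any way. Then*
$$
\mathbb E\left(\frac{-u^\top s}{\|s\|}\right)_+^2\le\frac m{2n},
$$
*where the quotient is taken to be zero if $s=0$.*

*Proof:* Let $\mathcal C$ be the cone generated by the slopes. At a step there are multipliers $\nu\ge0$ and $\lambda_i\ge0$, with $\lambda$ supported on the active pieces, such that
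$$
\sum_i\lambda_ig_i=-\nu s,\qquad \sum_i\lambda_i=1.\tag{3}
$$
Almost surely, any $n$ or fewer slopes are linearly independent. If $\nu=0$, the positive dependence (3) therefore involves a spanning set, and $\mathcal C=\mathbb R^n$. Thus $-s\in\mathcal C$ in all cases, and the squared positive cosine is at most $1-\operatorname{dist}(u,\mathcal C)^2$.

For an index set $S$ with $|S|<n$, write $u=\sum_{i\in S}c_ig_i+u_S$, where $u_S$ is orthogonal to the slopes in $S$. Rotation invariance gives $\mathbb E\|u_S\|^2=1-|S|/n$. Let $A_S$ be the event that $c_i>0$ for $i\in S$ and $g_i^\top u_S<0$ for $i\notin S$. On $A_S$, the projection of $u$ onto $\mathcal C$ is $u-u_S$. The set $S$ then indexes exactly the slopes orthogonal to the residual, so these events are disjoint.

Changing signs of slopes preserves their joint law and leaves $u_S$ unchanged. Almost surely, exactly one of the $2^m$ choices of signs produces $A_S$. Hence
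$$
\mathbb E\operatorname{dist}(u,\mathcal C)^2
\ge 2^{-m}\sum_{|S|<n}\left(1-\frac{|S|}n\right)
\ge 2^{-m}\sum_{S}\left(1-\frac{|S|}n\right)=1-\frac m{2n}.\qquad∎
$$

**2.2. More than $2n$ slopes.** Above this threshold, the model recovers a linear trend in its displacements.

**Assumption 2.1.** *The number of slopes is $m=\lceil\alpha n\rceil$, where $\alpha>2$ is fixed.*

Let $G$ be the matrix with rows $g_i^\top$, and put $\ell(S)=\mathbb E\max_{v\in S}v^\top\zeta$. We use Gordon's comparison theorem [11], combined with concentration, in the following form. If $\Gamma$ has independent standard normal entries and $S,T$ are compact subsets of the appropriate unit spheres, then for $t>0$, with probability at least $1-e^{-t^2/2}$,
$$
\min_{v\in S}\max_{\lambda\in T}\lambda^\top\Gamma v\ge\ell(T)-\ell(S)-t.\tag{4}
$$

**Lemma 2.2.** *Let Assumption 2.1 hold. There is a constant $C_0$ such that, with probability at least $1-Ce^{-cn}$, we have $\|G\|\le C_0$ and*
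$$
\|v\|\le C_0\|(Gv)_+\|\quad\text{for all }v\in\mathbb R^n,\tag{5}
$$
$$
\|\lambda\|\le C_0\left(\|G^\top\lambda\|+\|\lambda\|_1/\sqrt m\right)\quad\text{for all }\lambda\in\mathbb R^m.\tag{6}
$$

*Proof:* We may take $n$ large. Obtain $G$ by normalizing the rows $\Gamma_i$ of a Gaussian matrix. With the required probability, $\|\Gamma\|\le3\sqrt m$ and all row norms lie in $[\sqrt n/2,2\sqrt n]$. This bounds $\|G\|$.

Apply (4) with $S$ the whole sphere and $T$ the nonnegative unit vectors. Then $\ell(S)\le\sqrt n$ and $\ell(T)=(1+o(1))\sqrt{m/2}$. Since $\alpha>2$, taking $t$ to be a small multiple of $\sqrt n$ gives $\|(\Gamma v)_+\|\ge c\sqrt n\|v\|$ for all $v$. This implies (5).

Next let $S=\{\lambda:\|\lambda\|=1,\ \|\lambda\|_1\le\theta\sqrt m\}$. For $h>0$ and a standard normal variable $\xi$, splitting the Gaussian coordinates at level $h$ gives
$$
\ell(S)\le\sqrt m\left(h\theta+\big(\mathbb E(|\xi|-h)_+^2\big)^{1/2}\right).
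$$
Choose $h$ large and then $\theta$ small so that $\ell(S)\le\sqrt n/4$. Applying (4) to $\Gamma^\top$, with $T$ the whole sphere and $t=\sqrt n/8$, yields $\|\Gamma^\top\lambda\|\ge\sqrt n/2$ on $S$. Consequently, for every $\lambda$,
$$
\|\lambda\|\le2\|\Gamma^\top\lambda\|/\sqrt n+\|\lambda\|_1/(\theta\sqrt m).
$$
Substituting the vector with entries $\lambda_i\sqrt n/\|\Gamma_i\|$ proves (6). ∎

A maximum is sensitive to its single worst displacement, whereas we will only control errors in mean square. Inequality (6) resolves this difficulty through a decomposition of Kashin type; compare [18].

**Proposition 2.1.** *Suppose that (5) and (6) hold, that $\Delta=1$, and that*
$$
\beta_i=t+g_i^\top\bar s+e_i\quad(1\le i\le m),\qquad t\in\mathbb R,\quad\|\bar s\|\le1/2.
$$
*Then every step satisfies $\|s-\bar s\|\le C\|e\|$.*

*Proof:* Read as an inequality between support functions, (6) says that
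$$
e=Gv+e',\qquad\|v\|\le C_0\|e\|,\qquad\|e'\|_\infty\le C_0\|e\|/\sqrt m
$$
for some $v$ and $e'$. If $C_0\|e\|>1/2$, then $\|s-\bar s\|\le3/2\le3C_0\|e\|$.

Otherwise $s'=\bar s+v$ is feasible. From $M(s)\le M(s')$ we obtain $g_i^\top(s-s')\le2\|e'\|_\infty$ for every $i$. By (5), $\|s-s'\|\le2C_0^2\|e\|$, and the result follows. ∎

## 3. A model based on samples clustered along the slopes

**3.1. The sample set.** We attach the same Gaussian cloud to each slope. All sample points are thus fixed before any function value is seen.

> **Algorithm** `Clustered Step`
>
> **Initialization.** Choose $x\in\mathbb R^n$, $\Delta>0$, $\alpha>2$, and an integer $J\ge2$.
>
> Draw $m=\lceil\alpha n\rceil$ slopes and, independently, standard Gaussian vectors $\zeta_1,\dots,\zeta_J$.
>
> Set $Y=\{0\}\cup\{g_i/2+\zeta_j/\sqrt n:\ i\le m,\ j\le J\}$ and evaluate $f$ on $x+\Delta Y$.
>
> Return a step $s$ of the model (1)–(2).

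The required cluster size is governed by the Gaussian width of the set of subgradients. Eldan [7] used the width of a set of gradients as a measure of complexity in the study of large deviations.

**Assumption 3.1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex, and all its subgradients belong to a compact convex subset $K$ of the unit ball.*

Define
$$
\omega(y)=\max_{a\in K}|a^\top y|,\qquad w=\mathbb E\,\omega(\zeta).
$$
Then $|f(y)-f(y')|\le\omega(y-y')$, and $\mathbb E\,\omega(g_i)=w/\mathbb E\|\zeta\|\le2w/\sqrt n$. If $K$ has $r$ vertices, then $w\le\sqrt{2\log(2r)}$. If it has affine dimension $k$, then $w\le\sqrt{k+1}$.

To describe the vector that the model approximates, let
$$
\varphi(a)=\sup_d\{f(x)+a^\top d-f(x+d)\}
$$
be the linearization error of the slope $a$ at $x$. This function is closed and convex, and it is infinite outside $K$. For $\tau>0$ set
$$
a_\tau=\operatorname*{argmin}_a\left\{\varphi(a)+\tau\sqrt{1+\|a\|^2}\right\}.\tag{7}
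$$
This is the dual subproblem of a generalized bundle method [9] whose bundle contains every linearization. If $f(x+\cdot)-f(x)$ is positively homogeneous, then $\varphi$ is the indicator function of $\partial f(x)$. In that case $a_\tau$ is the least-norm subgradient $a_*$, and $-a_*$, when nonzero, is the steepest descent direction.

**3.2. Analysis of the step.** Let $\xi^*$ be the maximum of $J$ independent standard normal variables, and let $\mu=\mathbb E\xi^*$. We use the standard estimates (see [3] for the variance)
$$
c\sqrt{\log J}\le\mu\le\sqrt{2\log J},\qquad \operatorname{Var}\xi^*\le\min\{1,C/\log J\}.\tag{8}
$$
We also need three properties of the standard Gaussian measure $\gamma$. If $\gamma(A)\ge\Phi(t)$, then the $\rho$-neighborhood of $A$ has measure at least $\Phi(t+\rho)$ (isoperimetry [16]), and $\gamma(A+z)\ge\Phi(t-\|z\|)$ (the shift inequality [15]). For convex sets $A,A'$, we have $\gamma((A+A')/2)\ge\sqrt{\gamma(A)\gamma(A')}$ (log-concavity [21]).

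The following lemma describes the best value found in a cluster. Its second assertion comes from Prékopa's argument for the convexity of chance constraints.

**Lemma 3.1.** *Let $X:\mathbb R^n\to\mathbb R$ be concave and 2-Lipschitz, and put $F(v)=\mathbb E\max_{j\le J}X(v+\zeta_j)$. Then:*

*(i) $\operatorname{Var}\big(\max_jX(v+\zeta_j)\big)\le C/\log J$;*

*(ii) $F$ is smooth and concave;*

*(iii) $F(v)\ge\mathbb EX(v+z+\zeta)-4$ whenever $\|z\|\le\mu$.*

*Proof:* Define the quantile
$$
T(t,v)=\inf\{b:\ \mathbb P(X(v+\zeta)\le b)\ge\Phi(t)\}.
$$
It is nondecreasing in $t$, and isoperimetry shows that it is 2-Lipschitz in $t$. For a standard normal $\xi$, the variable $T(\xi,v)$ has the law of $X(v+\zeta)$. Therefore $T(\xi^*,v)$ has the law of $\max_jX(v+\zeta_j)$, and (i) follows from (8). Continuity and monotonicity also give
$$
T(t,v)\ge b\iff\mathbb P(X(v+\zeta)\ge b)\ge\Phi(-t).\tag{9}
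$$

The sets $A(v,b)=\{u:X(v+u)\ge b\}$ are convex. The Minkowski average of $A(v,b)$ and $A(v',b')$ is contained in $A((v+v')/2,(b+b')/2)$. By log-concavity and (9), $T(t,\cdot)$ is midpoint concave. The same holds for $F=\mathbb ET(\xi^*,\cdot)$. Since $F$ is the restriction to the diagonal of a Gaussian convolution on $(\mathbb R^n)^J$, it is smooth, and (ii) follows.

Finally, let $b=T(0,v+z)$. The set $A(v+z,b)$ has measure at least $1/2$, so its translate $A(v,b)$ has measure at least $\Phi(-\mu)$. Thus $T(\mu,v)\ge T(0,v+z)$. The Lipschitz property of $T$, together with $\mathbb E|\xi^*-\mu|\le1$ and $\mathbb E|\xi|\le1$, gives
$$
F(v)\ge T(\mu,v)-2\ge T(0,v+z)-2\ge\mathbb EX(v+z+\zeta)-4.\qquad∎
$$

We are now ready for the main result.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and put $\tau=\mu\Delta/\sqrt n$. The step returned by Algorithm* `Clustered Step` *satisfies*
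$$
\mathbb E\left\|\frac{2s}\Delta+a_\tau\right\|^2\le C\left(\frac{1+w}{\sqrt{\log J}}+\frac{\log J}n\right).\tag{10}
$$

*Proof:* Normalize so that $x=0$, $f(0)=0$, and $\Delta=1$. The left-hand side is at most 9, so we may assume that $\log J\le n$ and $w\le\sqrt n/20$.

Put $\psi(u)=\sqrt n\,f(u/\sqrt n)$. Its subgradients lie in $K$, and its conjugate is $\psi^*=\sqrt n\,\varphi$. Hence $a_\tau$ minimizes
$$
Q(a)=\psi^*(a)+\mu\sqrt{1+\|a\|^2}.
$$
The Hessian of $\sqrt{1+\|a\|^2}$ is at least $2^{-3/2}I$ on the unit ball, so
$$
Q(a)-Q(a_\tau)\ge\frac\mu6\|a-a_\tau\|^2.\tag{11}
$$
We proceed in three parts.

(A) *Each displacement is determined by its own cluster.* With probability at least $1-Ce^{-cn}$, all the numbers $|g_i^\top g_l|$ for $i\ne l$, $|g_i^\top\zeta_1|/\sqrt n$, $\omega(g_i)$, and $\omega(\zeta_1)/\sqrt n$ are at most $1/5$. On this event, replacing $y=g_l/2+\zeta_j/\sqrt n$ by $g_i/2+\zeta_j/\sqrt n$ increases $g_i^\top y-f(y)$ by at least
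$$
\tfrac12\big(1-g_i^\top g_l-\omega(g_i)-\omega(g_l)\big)>0.
$$
Also, the value at $g_i/2+\zeta_1/\sqrt n$ is at least $\frac12-\frac15-\frac1{10}-\frac15=0$, which is the value at the origin. Thus $\beta_i$ equals
$$
\hat\beta_i=\frac12+\frac1{\sqrt n}\max_j\left\{g_i^\top\zeta_j-\psi\big(\tfrac{\sqrt n}2g_i+\zeta_j\big)\right\}.\tag{12}
$$

(B) *The response of a cluster to translation is governed by $a_\tau$.* Define
$$
\Psi(g,v)=\mathbb E\max_j\{g^\top\zeta_j-\psi(v+\zeta_j)\}.
$$
Fix a unit vector $g$, and apply Lemma 3.1 to $X(u)=g^\top u-\psi(u)$. Then $F(v)=g^\top v+\Psi(g,v)$. Set
$$
v=\tfrac{\sqrt n}2g,\qquad \bar a=\bar a(g)=-\nabla_v\Psi(g,v),
$$
so that $\nabla F(v)=g-\bar a$.

For all $u$ and all $\|z\|\le\mu$, parts (iii) and (ii) of the lemma, together with $\mathbb EX(u+\zeta)\ge X(u)-w$, yield
$$
X(u)-w-4\le F(u-z)\le F(v)+(g-\bar a)^\top(u-z-v).
$$
Rearranging and taking suprema over $u$ and $z$, we find
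$$
\psi^*(\bar a)+\mu\|g-\bar a\|+(g-\bar a)^\top v\le F(v)+w+4.\tag{13}
$$
In particular, $\bar a\in K$. In the other direction, $X(u)\le(g-a_\tau)^\top u+\psi^*(a_\tau)$ implies
$$
F(v)\le\psi^*(a_\tau)+\mu\|g-a_\tau\|+(g-a_\tau)^\top v.\tag{14}
$$
For every $a\in K$ we have
$$
\left|\|g-a\|-\sqrt{1+\|a\|^2}\right|\le2\omega(g),\qquad |a^\top v|\le\tfrac{\sqrt n}2\,\omega(g).
$$
Combining these estimates with (11), (13), and (14) gives
$$
\frac\mu6\|\bar a(g)-a_\tau\|^2\le w+4+(4\mu+\sqrt n)\,\omega(g).
$$
Now average over a uniform $g$. Since $\mathbb E\,\omega(g)\le2w/\sqrt n$ and $\mu\le\sqrt{2n}$,
$$
\mathbb E\|\bar a(g)-a_\tau\|^2\le C(1+w)/\mu.\tag{15}
$$

(C) *The displacements are nearly affine in the slopes.* Consider the Lipschitz function
$$
R(g)=\frac1{\sqrt n}\Psi\big(g,\tfrac{\sqrt n}2g\big)+\frac12a_\tau^\top g.
$$
The function $\Psi$ is $\mu$-Lipschitz in its first argument, because $\mathbb E\max_j(g-g')^\top\zeta_j=\mu\|g-g'\|$. The spherical gradient of $R$ therefore has norm at most $\mu/\sqrt n+\|\bar a(g)-a_\tau\|/2$ almost everywhere. The Poincaré inequality on the sphere, $\operatorname{Var}R\le\mathbb E\|\nabla R\|^2/(n-1)$, and (15) give
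$$
\operatorname{Var}R\le\frac Cn\left(\frac{\mu^2}n+\frac{1+w}\mu\right).
$$

Put $\bar s=-a_\tau/2$, $t=1/2+\mathbb ER$, and $e_i=\hat\beta_i-t-g_i^\top\bar s$. Conditionally on $g_i$, the variable $e_i$ has mean $R(g_i)-\mathbb ER$. By (12) and Lemma 3.1(i), its conditional variance is at most $C/(n\log J)$. Since $m\le Cn$,
$$
\mathbb E\|e\|^2\le C\left(\frac{\mu^2}n+\frac{1+w}\mu+\frac1{\log J}\right).
$$
On the events of part (A) and Lemma 2.2, Proposition 2.1 yields $\|2s+a_\tau\|\le C\|e\|$. The complementary event contributes at most $Ce^{-cn}$ to the expectation. Together with (8), this proves (10). ∎

**3.3. Regular functions and max-linear functions.** For small radii, convexity is only needed for the directional derivative. We can also restore the second-order terms of [17], whose growth assumption on the model Hessian implies the condition below.

**Corollary 3.3.** *Let $f$ be Lipschitz near $x$ and Clarke regular at $x$. Suppose that $K=\partial f(x)$ lies in the unit ball, and let $a_*$ be its least-norm element. Draw the slopes and $Y$ once, as in Algorithm* `Clustered Step`*. Add $\delta\Delta^2\|y\|^2$ inside the maximum in (1), with $\delta$ fixed, and add $\frac12s^\top B_\Delta s$ to (2), where $\Delta\|B_\Delta\|\to0$ as $\Delta\to0$. If $s_\Delta$ minimizes the resulting model over $\|s\|\le\Delta$, then*
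$$
\mathbb E\limsup_{\Delta\to0}\left\|\frac{2s_\Delta}\Delta+a_*\right\|^2\le C\left(\frac{1+w}{\sqrt{\log J}}+\frac{\log J}n\right).
$$

*Proof:* Regularity means that $(f(x+\Delta y)-f(x))/\Delta$ tends to $h(y)=\max_{a\in K}a^\top y$. Since $Y$ is finite, the normalized models converge uniformly on the unit ball to the model (1)–(2) of $h$ at the origin. Every limit point of $s_\Delta/\Delta$ is a step of that model. Apply Theorem 3.2 to $h$, for which $a_\tau=a_*$. ∎

The authors of [17] asked what can be said when the objective is itself max-linear. In that case the cluster size can be chosen independently of the dimension and of the arrangement of the pieces.

**Corollary 3.4.** *Let $f$ be a maximum of $r\ge2$ affine functions with gradients of norm at most one, and let $\epsilon\in(0,1)$. There are constants $C_1,C_2$, depending only on $\alpha$, such that for $J=\lceil r^{C_1/\epsilon^4}\rceil$ and $n\ge C_2\epsilon^{-6}\log r$, Algorithm* `Clustered Step` *gives*
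$$
\mathbb E\|2s/\Delta+a_\tau\|^2\le\epsilon^2,\qquad\tau=\mu\Delta/\sqrt n.
$$
*Moreover, the rescaled step $\hat p=2\tau s/\sqrt{\Delta^2+4\|s\|^2}$ satisfies*
$$
\mathbb Ef(x+\hat p)\le\min_z\left\{f(z)+\frac{\|z-x\|^2}{2\tau}\right\}+\epsilon\tau.\tag{16}
$$

*Proof:* The first assertion follows from (10) and $1+w\le4\sqrt{\log r}$.

Put $p=-\tau a_\tau/\sqrt{1+\|a_\tau\|^2}$. Optimality in (7) gives $p\in\partial\varphi(a_\tau)$, or equivalently $a_\tau\in\partial f(x+p)$. Hence, for every $z$,
$$
f(x+p)-f(z)\le a_\tau^\top(x+p-z)\le\|a_\tau\|\,\|z-x\|-\frac\tau2\|a_\tau\|^2\le\frac{\|z-x\|^2}{2\tau}.
$$
The map $a\mapsto a/\sqrt{1+\|a\|^2}$ is 1-Lipschitz, so $\|\hat p-p\|\le\tau\|2s/\Delta+a_\tau\|$. Since $f$ is 1-Lipschitz, (16) follows. ∎

**Remark 3.1.** *Suppose also that $f$ has a minimizer within distance $D>0$ of $x$. Choosing $\Delta$ so that $\tau=D/\sqrt\epsilon$ gives an expected optimality gap of at most $\frac32D\sqrt\epsilon$ from one model. This uses sample points far outside the ball of radius $D$.*

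## 4. Lower bounds on the sample and the effect of dense slopes

**4.1. Arbitrary single-batch methods.** A *single-batch method* chooses $N$ points, possibly at random, receives their function values, and returns a unit vector. Let $\mathcal F_r$ consist of the functions $\max_{l\le r}a_l^\top y$ with $\|a_l\|\le1$ whose least-norm subgradient $a_*$ at the origin has norm at least $1/4$. The method is *$\epsilon$-accurate* if, for each $f\in\mathcal F_r$, its output is within $\epsilon$ of $-a_*/\|a_*\|$ with probability at least $2/3$.

For $n\ge C\epsilon^{-6}\log r$, Corollary 3.4 with accuracy $\epsilon/16$ and Markov's inequality show that the normalized clustered step is $\epsilon$-accurate with $N\le n\,r^{C/\epsilon^4}$. The next theorem matches this bound on $\log N$ up to a constant factor. Hiding a linear piece by a random choice of orientation is an idea from parallel complexity [19]. The fourth power appears because a vertex that protrudes by order $\epsilon^2$ can move the least-norm point by order $\epsilon$.

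**Theorem 4.1.** *For each $\epsilon\in(0,1/4]$ there is $r_0$ such that, whenever $n\ge r\ge r_0$, every $\epsilon$-accurate single-batch method has*
$$
N\ge\max\left\{n/2,\ r^{1/(200\epsilon^4)}\right\}.
$$

*Proof:* Let $k=\lfloor(r-3)/2\rfloor$, and let $u,v,u_1,\dots,u_k$ be a uniformly random orthonormal frame. Define
$$
f_0(y)=\tfrac12u^\top y+\tfrac12\max\left\{2\epsilon|v^\top y|,\ \max_l|u_l^\top y|\right\},
$$
$$
p_\pm=(1-4\epsilon^2)u\pm\epsilon v,\qquad f_\pm(y)=\max\{f_0(y),\tfrac12p_\pm^\top y\}.
$$
For each $q\in\{u\pm2\epsilon v,\ u\pm u_l\}$ and each $p\in\{p_+,p_-\}$, we have $p^\top(q-p)\ge\epsilon^2(1-16\epsilon^2)\ge0$. Thus $p_\pm/2$ is the least-norm subgradient of $f_\pm$. Since $3/4\le\|p_\pm\|<1$, both functions belong to $\mathcal F_r$, and their unit steepest descent directions are more than $2\epsilon$ apart.

The maximum in the definition of $f_0$ is at least the average of its two arguments. Therefore $f_\pm(y)\ne f_0(y)$ implies
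$$
\max_l|u_l^\top y|<8\epsilon^2|u^\top y|.
$$
For fixed $y\ne0$, these coordinates have the law of independent standard normal variables $\xi_0,\dots,\xi_k$ multiplied by a common positive factor. For large $r$, the event has probability at most
$$
\mathbb P\Big(\max_{l\ge1}|\xi_l|\le\sqrt{\log k}\Big)+\mathbb P\Big(|\xi_0|\ge\frac{\sqrt{\log k}}{8\epsilon^2}\Big)
\le e^{-k^{1/3}}+2k^{-1/(128\epsilon^4)}
\le\tfrac1{10}\,r^{-1/(200\epsilon^4)}.
$$
If $N<r^{1/(200\epsilon^4)}$, the method receives the values of $f_0$ with probability at least $9/10$. Its output on those values is correct for at most one sign. For a random sign, its success probability is thus at most $1/2+1/10<2/3$.

If $N<n/2$, take $f(y)=a^\top y$ with $a$ uniform on the sphere. Reversing the component of $a$ orthogonal to the query points preserves its law and all the values. The two gradients are more than $2\epsilon$ apart with probability $1-o(1)$ as $n\to\infty$. The success probability is therefore at most $1/2+o(1)$. ∎

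**4.2. Samples independent of the slopes.** We next show that the coupling between sample and slopes is needed. The obstruction is already present for $f(y)=a^\top y$, whose displacements are $\beta_i=b(g_i)$ with
$$
b(g)=\max_{y\in Y}(g-a)^\top y.
$$
The next proposition says that $b(g)$ is seldom close to a decreasing affine function of $a^\top g$. We use Nazarov's inequality [5]: the maximum of $N$ jointly Gaussian variables, with arbitrary means and standard deviations at least $\sigma$, falls in an interval of length $h$ with probability at most $h(\sqrt{2\log N}+2)/\sigma$.

**Proposition 4.1.** *Let $0<\theta\le1/30$, $n\ge81$, $|Y|\le N$, and $\log(2N)\le\theta^4\sqrt n$. Let $a$ be a unit vector such that*
$$
|a^\top y|\le\tfrac14n^{-1/4}\|y\|\quad\text{for all }y\in Y.\tag{17}
$$
*Then, for a uniform unit vector $g$ and all $\rho>0$ and $t\in\mathbb R$,*
$$
\mathbb P\left(|b(g)+\rho a^\top g-t|\le\theta\rho/\sqrt n\right)\le10\theta.\tag{18}
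$$

*Proof:* Put $\nu_y=\max\{\rho,n^{-1/4}\|y+\rho a\|\}$ and $q_y=(y+\rho a)/\nu_y$, so that $\|q_y\|\le n^{1/4}$. Call $y$ *long* if $\nu_y>\rho$ and *short* otherwise. Long points have $\|q_y\|=n^{1/4}$. Short points have $\|y\|\le2\rho n^{1/4}$, and hence $a^\top q_y\ge1/2$ by (17).

The expression inside the absolute value in (18) is a maximum of affine functions of $g$. Multiply the one indexed by $y$ by $\sqrt n/\nu_y$. Since $\nu_y\ge\rho$, the event implies
$$
\left|\max_y\{\sqrt n\,q_y^\top g-c_y\}\right|\le\theta,\qquad c_y=\sqrt n\,(a^\top y+t)/\nu_y.
$$
Write $g=\zeta/\|\zeta\|$. Independence of $g$ and $\|\zeta\|$ gives
$$
\mathbb E\max_y|q_y^\top(\zeta-\sqrt n\,g)|
=\mathbb E\big|\|\zeta\|-\sqrt n\big|\;\mathbb E\max_y|q_y^\top g|
\le\sqrt2\,n^{1/4}\sqrt{\frac{2\log(2N)}n}\le2\theta^2.
$$
Outside an event of probability $2\theta$, the maximum of $q_y^\top\zeta-c_y$ must therefore lie in $[-2\theta,2\theta]$. The same is then true of the maximum over the long points or of the maximum over the short points.

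For the long points, Nazarov's inequality bounds this probability by $4\theta n^{-1/4}(\sqrt{2\log N}+2)\le4\theta$. The maximum over the short points increases at rate at least $1/2$ in the direction $a$. Conditioning on the component of $\zeta$ orthogonal to $a$ bounds the corresponding probability by $8\theta/\sqrt{2\pi}\le4\theta$. Adding the three bounds proves (18). ∎

A step aligned with $-a$ would force a fixed proportion of the slopes into the event (18). This yields the threshold.

**Theorem 4.2.** *Let Assumption 2.1 hold. Let $f(y)=a^\top y$ with $a$ uniform on the sphere, and suppose that $a$, $Y$, and the slopes are independent. There is $c_0>0$, depending only on $\alpha$, for which the following hold as $n\to\infty$.*

*(i) If $|Y|\le N$ and $\log(2N)\le c_0\sqrt n$, then the probability that some nonzero step satisfies $\|s/\|s\|+a\|\le c_0$ tends to zero.*

*(ii) If $Y=\{0,\zeta_1/\sqrt n,\dots,\zeta_N/\sqrt n\}$, with independent standard Gaussian $\zeta_j$, $\log N/\sqrt n\to\infty$, and $\log(2N)\le n/4$, then $\|s/\|s\|+a\|\to0$ in probability.*

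*Proof:* (i) Take $c_0\le1/64$. Condition (17) fails with probability at most $2Ne^{-\sqrt n/32}\to0$, so fix $a$ and $Y$ satisfying it. With probability tending to one, the conclusions of Lemma 2.2 hold and $\sum_i(a^\top g_i)^4\le4m/n^2$. The last bound follows from Chebyshev's inequality, since the fourth and eighth moments of $a^\top g_i$ are at most $3/n^2$ and $105/n^4$.

Suppose that a step has the form $s=\rho(d-a)$, with $\rho=\|s\|>0$ and $\|d\|\le c_0$. Then $-a^\top s\ge\|s\|/2$. If $S$ is the set of active pieces, (3) and the Cauchy–Schwarz inequality give
$$
\|G^\top\lambda\|\le2a^\top G^\top\lambda\le2\|\lambda\|\left(4m|S|/n^2\right)^{1/4}.
$$
Substituting this bound and $\|\lambda\|_1\le\sqrt{|S|}\,\|\lambda\|$ into (6) shows that $|S|\ge\kappa m$, where $\kappa\in(0,1]$ depends only on $\alpha$.

Set $\theta=\kappa/30$, and decrease $c_0$ so that $c_0\le\theta^4$ and $C_0^2c_0^2/\theta^2\le\kappa/2$. Every active piece satisfies
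$$
b(g_i)+\rho a^\top g_i+M(s)=\rho\,g_i^\top d.
$$
Since $\|Gd\|\le C_0c_0$, at most $\kappa m/2$ indices have $|g_i^\top d|>\theta/\sqrt n$. Thus at least $15\theta m$ slopes satisfy the inequality in (18) with $t=-M(s)$.

On the other hand, that inequality places the point $(a^\top g_i,b(g_i))$ in a strip of the plane. Strips have finite Vapnik–Chervonenkis dimension. Their empirical frequencies therefore converge uniformly to their probabilities, at a rate independent of the distribution [23]. By Proposition 4.1, with probability tending to one, no choice of $\rho$ and $t$ captures more than $11\theta m$ slopes. This excludes the supposed step.

(ii) Here $\beta_i=\|g_i-a\|Z_i/\sqrt n$. Conditionally on $g_i$ and $a$, the variable $Z_i$ is the positive part of the maximum of $N$ independent standard normal variables. Its variance is at most $C/\log N$, and its mean $\bar\mu$ lies between $c\sqrt{\log N}$ and $\sqrt{2\log(2N)}$. Uniformly on the sphere,
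$$
\|g-a\|=\sqrt2-a^\top g/\sqrt2+O\big((a^\top g)^2\big).
$$
Thus the displacements have the form required by Proposition 2.1, with $\bar s=-\bar\mu a/\sqrt{2n}$, $\|\bar s\|\le1/2$, and
$$
\frac{\mathbb E\|e\|^2}{\|\bar s\|^2}\le C\left(\frac n{(\log N)^2}+\frac1n\right)\to0.
$$
The conclusion follows from that proposition and Lemma 2.2. ∎

**4.3. Dense slopes.** The convergence theory of [17] requires slopes that become dense in the sphere. If all of them are kept in the unpenalized model, density can destroy descent, even when every value of $f$ in the trust region is known.

**Proposition 4.2.** *Let $u,v$ be orthonormal, let $x=0$ and $\Delta=1$, let $Y$ be the unit ball, and let*
$$
f(y)=\max\left\{-\tfrac14u^\top y,\ \tfrac34u^\top y\right\}+\eta\,v^\top y,\qquad\eta=\tfrac1{50}.
$$

*(i) Under Assumption 2.1, every step satisfies $f(s)<0$ with probability tending to one as $n\to\infty$.*

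*(ii) For each fixed $n$, almost surely every step satisfies $f(s)>0$ once $m$ is large enough.*

*Proof:* Let $K_0$ be the segment $[-u/4,3u/4]$, and let $K=K_0+\eta v$. The minimax theorem gives $\beta_i=\operatorname{dist}(g_i,K)$.

(i) With probability tending to one, $|u^\top g_i|\le1/4$ for all $i$. Then
$$
\beta_i=\sqrt{1+\eta^2-2\eta v^\top g_i-(u^\top g_i)^2}=\sqrt{1+\eta^2}+g_i^\top\bar s+e_i,
$$
where $\bar s=-\eta v/\sqrt{1+\eta^2}$ and $|e_i|\le C\big((u^\top g_i)^2+(v^\top g_i)^2\big)$. The fourth moment bound shows that $\|e\|\to0$ in probability. By Proposition 2.1, $\|s-\bar s\|\to0$ in probability, while $f(\bar s)$ is a negative constant.

(ii) Let $M_0(s)=\max_{\|g\|=1}\{g^\top s-\operatorname{dist}(g,K_0)\}$. Testing $g=\pm u$ gives
$$
M_0(s)\ge|u^\top s+1/4|-1/2.
$$
At $s=-u/4$, the expression being maximized depends only on $t=u^\top g$ and equals
$$
-t/4-\min_{-1/4\le h\le3/4}\sqrt{1-2ht+h^2}.
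$$
It is convex in $t\in[-1,1]$ and takes the value $-1/2$ at both endpoints. Hence $M_0(-u/4)=-1/2$.

Almost surely the slopes eventually form a $1/200$-net of the sphere. From then on, $M_0-\eta-1/100\le M\le M_0+\eta$ on the unit ball. Every step therefore has $|u^\top s+1/4|\le2\eta+1/100=1/20$. It follows that $u^\top s\le-1/5$ and $f(s)\ge1/20-1/50>0$. ∎

## 5. Conclusions

A max-linear model can recover a steepest descent direction without containing any approximate subgradient. For subdifferentials of small Gaussian width in high dimension, it is enough to have slightly more than $2n$ random slopes and a sample clustered along them. On maxima of many linear functions, the logarithm of the resulting sample size is optimal, up to a constant factor, among all single-batch methods.

The cluster sizes in our bounds are too large to be a practical prescription. The results also do not cover the sample sets of the implementation in [17], which consist largely of earlier trial points and so depend on the slopes in a different way. It remains open whether such reuse of points can replace the clusters and give an unpenalized max-linear trust-region method of complexity polynomial in $n$ and $1/\epsilon$. Another question is the exact single-batch complexity, since our upper bound is a product of two factors and our lower bound is their maximum.
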